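# Funnel control with input filter: exact input growth and limits of robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the input of the derivative-free funnel controller of Schaa and Berger can become, and how strongly the system may depend on the unmeasured output derivatives. For relative degree $r$, disturbances of size $A$ and references of bounded amplitude and slope $L\ge1$, the input is $O\big((L(A+L)^2)^{3^{r-2}}\big)$. For scalar systems this order is attained if the amplitude bound and $L$ are large enough. For Lipschitz references, the controller succeeds for all multivariable systems whose nonlinearity grows with exponents $p_j$ in the past maxima of $\|y^{(j)}\|$ if and only if $p_1<2$ and $p_j<1/(2\cdot3^{j-2})$ for $j\ge2$. Arbitrary constant linear coefficients are admissible. Yet in scalar systems with $r\ge3$, an arbitrarily small continuous variation of one coefficient can cause finite escape under a suitable Lipschitz reference. For $r\ge5$, a small measurable variation and suitable initial data do so with zero reference.

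## 1. Introduction

Funnel control [12] keeps the tracking error of an unknown system within prescribed bounds by means of a gain that becomes singular at these bounds; see the survey [4]. For relative degree $r\ge2$, the standard designs [3, 5] feed back $r-1$ output derivatives. They need no growth condition on the nonlinearity.

Designs that measure only the output ask for more. High-gain observers [7, 9, 19] and artificial delays [17] are tuned to bounds on the system or on its initial state. The backstepping filter [13] and the funnel pre-compensator [6, 14] need no such bounds on the nonlinearity, but they assume that it stays bounded whenever the output does. Some restriction is unavoidable, since superlinear growth in unmeasured variables can rule out global stabilization by output feedback [16].

Dennstädt, Schaa and Berger [8] for $r=2$, and Schaa and Berger [18] for all $r$, found a particularly simple controller under the same boundedness assumption. It combines a linear input filter with nested barrier functions similar to those of prescribed performance control [1]. Its formulas contain none of the high powers of the gain that occur in [13]. It also admits linear terms $R_jy^{(j)}$ with arbitrary unknown constant matrices $R_j$.

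This raises two questions. Have the high powers disappeared from the closed loop, or only from the formulas? And if every constant $R_j$ is tolerated, is a slightly varying $R_j$ tolerated as well? We show that the high powers persist, and that they decide the second question.

- We characterize the admissible growth exponents in the unmeasured derivatives, for Lipschitz references and nonlinearities with memory (Theorem 2). This enlarges the system class of [8, 18], for instance by all subquadratic growth in $\dot y$, without changing the controller.
- We bound the input in terms of the disturbance and the reference slope, with a matching lower bound for scalar systems (Theorem 3).
- For scalar systems with $r\ge3$, we show that an arbitrarily small variation of a coefficient can cause finite escape (Theorems 4 and 5).

Quantitative input bounds for other funnel-type controllers have been studied recently, see, e.g., [2, 10]. We are not aware of earlier matching bounds, or of a necessary and sufficient growth condition, for a filter-based funnel controller. The negative results concern this controller structure, not output feedback in general.

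Section 2 introduces the system class and the control objective. Section 3 contains the controller, the results and their proofs. Section 4 discusses an example, and Section 5 concludes.

### 1.1. Notation

The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$, and $\|\cdot\|_\infty$ is the essential supremum norm. The space $W^{1,\infty}$ consists of the bounded Lipschitz functions on $[t_0,\infty)$. We write $x_+=\max\{x,0\}$. The positive constants $c,C$ may change from line to line. Differential relations hold almost everywhere.

## 2. Problem formulation

### 2.1. System class

We consider systems of order $r\ge2$,
$$
y^{(r)}(t)=\sum_{i=0}^{r-1}R_iy^{(i)}(t)+g(t)+\Gamma u(t),\qquad y|_{[0,t_0]}=y^0\in\mathcal C^{r-1}([0,t_0],\mathbb R^n), \tag{1}
$$
where $R_i,\Gamma\in\mathbb R^{n\times n}$ and $x^\top\Gamma x\ge\gamma\|x\|^2$ for some $\gamma>0$ and all $x$. The term $g$ is either an external disturbance or has the form
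$$
g(t)=f\big(\mathbf T(y,\dots,y^{(r-1)})(t)\big), \tag{2}
$$
with $f\in\mathcal C(\mathbb R^\ell,\mathbb R^n)$ and $\mathbf T:\mathcal C(\mathbb R_{\ge0},\mathbb R^n)^r\to L^\infty_{\rm loc}([t_0,\infty),\mathbb R^\ell)$. For $p=(p_1,\dots,p_{r-1})\in\mathbb R_{\ge0}^{r-1}$, the class $\mathcal N_p$ consists of the systems (1), (2) with the following properties.

1. *Causality and local Lipschitz continuity:* $\mathbf T$ has properties (i) and (ii) of [18, Sec. 2.1].
2. *Boundedness:* $\mathbf T$ maps uniformly bounded sets of $r$-tuples to bounded subsets of $L^\infty$.
3. *Growth:* For each $c_0>0$ there is $c_1>0$ such that, for all $t\ge t_0$ and all continuous $y_0,\dots,y_{r-1}$ with $\max_{[0,t]}\|y_0\|\le c_0$,
$$
\operatorname*{ess\,sup}_{[t_0,t]}\|f(\mathbf T(y_0,\dots,y_{r-1}))\|\le c_1\Big(1+\sum_{j=1}^{r-1}\max_{[0,t]}\|y_j\|^{p_j}\Big). \tag{3}
$$

**Remark 1.** The systems of [18] belong to $\mathcal N_0$. Properties 1 and 2 are the usual assumptions on $\mathbf T$ when the output derivatives are measured [3, 5].

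### 2.2. Control objective

Fix $\varphi\in W^{1,\infty}$ with $\inf\varphi>0$. For a reference $y_{\rm ref}\in W^{1,\infty}$, the error $e=y-y_{\rm ref}$ should satisfy
$$
\sup_{t\ge t_0}\varphi(t)\|e(t)\|<1, \tag{4}
$$
while $u$, $y,\dots,y^{(r-1)}$ and the controller states remain bounded.

## 3. Controller design and main results

We write the controller of [18] with general barrier functions $N_i$:
$$
\boxed{\begin{aligned}
\dot\xi_i&=-(r-i)\xi_i+\xi_{i+1}, &\qquad \nu_0&=N_0(\varphi e)/\varphi,\\
\theta_i&=\xi_i+\nu_{i-1}, & \nu_i&=N_i(\theta_i),\qquad 1\le i\le r-1,\\
u&=\xi_r=-\nu_{r-1}.
\end{aligned}} \tag{5}
$$
Here $N_i$ is defined on the open ball of radius $\hat\theta_i>0$, with $\hat\theta_0=1$. We put $\theta_r=0$, so that $\theta_i=\xi_i+\nu_{i-1}$ also holds for $i=r$. The *power barriers* with exponent $m>0$ are
$$
N_i(x)=\frac{\vartheta_i\,x}{(\hat\theta_i^2-\|x\|^2)^m},\qquad \vartheta_0=\dots=\vartheta_{r-2}=1,\quad\vartheta_{r-1}=\vartheta>0, \tag{6}
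$$
and for these we set $q=1+1/m$. The controller of [18] is the case $m=1$, $q=2$.

For $n=1$ we also consider *barriers of order $q\ge1$*. These are odd $\mathcal C^1$ bijections $N_i:(-\hat\theta_i,\hat\theta_i)\to\mathbb R$ with
$$
N_i'\ge c\,(1+|N_i|)^q. \tag{7}
$$
They include (6). In both settings we define
$$
\kappa_1=\tfrac12,\qquad \kappa_j=q(q+1)^{j-2}\quad(j\ge2).
$$

The *initial data* are $y^0$, $\xi_1(t_0),\dots,\xi_{r-1}(t_0)$ and $y_{\rm ref}(t_0)$. They are *admissible* if $\varphi\|e\|<1$ and $\|\theta_i\|<\hat\theta_i$, $1\le i\le r-1$, at $t_0$. These inequalities define the domain of the closed loop, and solutions are understood in the sense of Carathéodory. The controller *succeeds* for a system if, for all $y_{\rm ref}\in W^{1,\infty}$ and all admissible initial data, every maximal solution is global and meets the objective of Section 2.2.

**Theorem 2.** *Let $n\ge1$, $r\ge2$, and choose any $m,\vartheta,\hat\theta_1,\dots,\hat\theta_{r-1}>0$. The controller (5), (6) succeeds for every system in $\mathcal N_p$ if and only if $p_j\kappa_j<1$ for all $1\le j\le r-1$. For $m=1$ this condition reads*
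$$
p_1<2,\qquad p_j<\frac1{2\cdot3^{\,j-2}}\quad(2\le j\le r-1).
$$

The exponents come from the response to an external disturbance.

**Theorem 3.** *Fix the matrices in (1), the controller (5), (6), admissible initial data and $Y\ge\|y_{\rm ref}(t_0)\|$. For $A\ge0$ and $L\ge1$ put $\Lambda=L(A+L)^q$, and consider disturbances and references with*
$$
\|g\|_\infty\le A,\qquad\|y_{\rm ref}\|_\infty\le Y,\qquad\|\dot y_{\rm ref}\|_\infty\le L. \tag{8}
$$
*There are constants $c,C,L_0>0$, depending only on the fixed data, such that the following hold.*

*(a) The solution is global and satisfies $\|\xi_1\|_\infty\le C(A+L)$, $\|\dot y\|_\infty\le C(\sqrt A+L)$ and*
$$
\|\xi_j\|_\infty+\|y^{(j)}\|_\infty\le C\Lambda^{(q+1)^{j-2}},\qquad 2\le j\le r.
$$
*In particular, $\|u\|_\infty\le C\Lambda^{(q+1)^{r-2}}$.*

*(b) Let $n=1$ and $Y\ge|y_{\rm ref}(t_0)|+4\|1/\varphi\|_\infty+1$. For all $A\ge0$ and $L\ge L_0$, some $g$ and $y_{\rm ref}$ satisfying (8) give $\|u\|_\infty\ge c\Lambda^{(q+1)^{r-2}}$.*

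At and beyond the thresholds for $j\ge2$, a small memoryless perturbation is enough for failure.

**Theorem 4.** *Let $n=1$, $r\ge3$ and $2\le j\le r-1$. Fix the coefficients in (1), barriers of order $q\ge1$, admissible initial data and numbers $p,\varepsilon>0$. Assume one of the following:*

*(a) $q>1$, $p\kappa_j>1$, and $\omega\in(t_0,\infty)$ is arbitrary;*

*(b) $p\kappa_j\ge1$, the polynomial $s^r-\sum_iR_is^i$ is Hurwitz, and $\omega=\infty$.*

*Then there are $y_{\rm ref}\in W^{1,\infty}$ and a continuous $\Delta:[t_0,\infty)\to[-\varepsilon,\varepsilon]$ such that, for*
$$
g=\Delta(t)\,y^{(j)}\big(1+|y^{(j)}|^2\big)^{(p-1)/2}, \tag{9}
$$
*the solution of (1), (5) exists on $[t_0,\omega)$, satisfies $\varphi(t)e(t)\to1$ as $t\to\omega$, and has unbounded $u$ and $y^{(j)}$.*

For $p=1$ the perturbed system is linear, with $R_j$ replaced by $R_j+\Delta(t)$. Case (a) then applies to all power barriers. The reference in Theorem 4 oscillates rapidly, but for large $r$ no moving reference is needed.

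**Theorem 5.** *Let $n=1$, $r\ge5$, $\varphi\equiv1$ and $y_{\rm ref}\equiv0$. Fix the coefficients in (1), the controller (5), (6) with $m=1$, and $\varepsilon>0$. There are admissible initial data and a measurable $\Delta$ with $\|\Delta\|_\infty\le\varepsilon$ such that, for $g=\Delta(t)y^{(r-1)}$, the derivative $y^{(r-1)}$ becomes unbounded in finite time.*

We first prove the upper bounds. We then run the controller backwards to construct error signals that attain them, and use these signals to prove Theorems 4 and 2. Theorem 5 follows from a separate rescaling argument.

### 3.1. Upper bounds

We use a filtered transformation in the spirit of [13, 15], which replaces Steps 2 and 3 of the proof in [18]. The polynomials $\beta_i(s)=\prod_{l=1}^{r-1-i}(s+l)$, $0\le i\le r-1$, form a basis of the polynomials of degree less than $r$. Hence there are matrices $Q_i$ with
$$
s^rI-\sum_{i=0}^{r-1}R_is^i=s\beta_0(s)I+\sum_{i=0}^{r-1}Q_i\beta_i(s).
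$$
Define $\zeta_1=\dot y+Q_0y-\Gamma\xi_1$ and $\zeta_{i+1}=\dot\zeta_i+(r-i)\zeta_i+Q_iy$. Since $\beta_0(\frac{d}{dt})\xi_1=u$, equation (1) gives $\zeta_r=g$. Thus
$$
\dot y=-Q_0y+\zeta_1+\Gamma\xi_1,\qquad \dot\zeta_i=-(r-i)\zeta_i+\zeta_{i+1}-Q_iy,\qquad\zeta_r=g. \tag{10}
$$
By induction, $\zeta_j-y^{(j)}+\Gamma\xi_j$ is a linear combination of $y,\dots,y^{(j-1)}$. Therefore
$$
\|y^{(j)}-\Gamma\xi_j\|\le C\Big(\|y\|+\sum_{i\le j}\|\zeta_i\|+\sum_{i<j}\|\xi_i\|\Big),\qquad1\le j\le r. \tag{11}
$$

The inner errors satisfy
$$
\dot\theta_i=-\nu_i+h_i,\qquad h_i=(r-i)(\nu_{i-1}-\theta_i)+\theta_{i+1}+\dot\nu_{i-1}. \tag{12}
$$
So $\|\theta_i\|$ decreases whenever $\|\nu_i\|>\|h_i\|$, and for $t\ge t'$
$$
\|\nu_i(t)\|\le\max\Big\{\|\nu_i(t')\|,\ \operatorname*{ess\,sup}_{[t',t]}\|h_i\|\Big\}. \tag{13}
$$

For the outer error, an argument of this type gives only $\dot y=O(A)$ and $\dot\nu_0=O(A^{q+1})$ at fixed $L$. The next lemma gives the correct orders. It does not require $\Gamma$ to be symmetric.

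**Lemma 6.** *Let $A,B\ge1$, $k=(1-\|x\|^2)^{-m}$ and $N(x)=kx$. Suppose that $x$ evolves in the open unit ball, that $z$ is Lipschitz, and that*
$$
\dot x=\Gamma(z-N(x))+b,\qquad\|z\|,\|\dot z\|\le A,\qquad\|b\|,\ \|z(t_0)\|,\ k(t_0)\le B.
$$
*Then, with $C$ depending only on $\Gamma$ and $m$,*
$$
k\le C(A+B),\qquad\|\dot x\|\le C(\sqrt A+B),\qquad\big\|\tfrac{d}{dt}N(x)\big\|\le CB(A+B)^q.
$$

*Proof.* Put $M=\sqrt A+B$ and $w=z-N(x)$. Note that
$$
\dot k=2mk^qx^\top\dot x,\qquad DN(x)=kI+2mk^qxx^\top,
$$
and that $\|x\|^2\ge\frac12$ whenever $k\ge2^m$.

*Step 1: We show that $k\le C_1(\|z\|+M)$ for some $C_1\ge1$.* This holds at $t_0$. If $C_1$ is large, then wherever it fails,
$$
x^\top\dot x\le\|\Gamma\|\|z\|+B-\gamma k/2\le-\gamma k/4,
$$
and hence $\dot k\le-\frac{m\gamma}2k^2\le-C_1A\le C_1\frac d{dt}\|z\|$. This proves the claim. In particular, $k\le C(A+B)$ and $\|w\|\le C(\|z\|+M)$.

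*Step 2: We show that $w$ is small at some moment before $z$ becomes large.* Let $Z=KM$, where $K\ge2$ will be fixed in Step 3. Until then, constants do not depend on $K$. Suppose that $\|z(t^*)\|>Z$. Let $t_1$ be the last time before $t^*$ with $\|z\|=Z/2$, and let $t_2$ be the first time after $t_1$ with $\|z\|=Z$. Then $t_2-t_1\ge Z/(2A)$.

The radial map $N$ has a potential $\Phi$ with $0\le\Phi\le k$, and
$$
\tfrac d{dt}\big(\Phi(x)-z^\top x\big)=-w^\top(\Gamma w+b)-\dot z^\top x\le-\tfrac\gamma2\|w\|^2+CM^2.
$$
By Step 1, $|\Phi(x)-z^\top x|\le CZ$ on $[t_1,t_2]$. Averaging over this interval yields $t_3\in[t_1,t_2]$ with $\|w(t_3)\|\le CM$.

*Step 3: We propagate this bound to $t^*$.* On $[t_3,t^*]$ let $\rho=B+\sqrt A\,Z/\|z\|$. Then
$$
B\le\rho\le2M,\qquad\rho(t_3)\ge M,\qquad|\dot\rho|\le M\rho,\qquad A\le\rho\|z\|.
$$
Define
$$
P=I-\frac{2m\,xx^\top}{1+(2m-1)\|x\|^2},\quad\sigma=x^\top\Gamma w,\quad\eta=(|\sigma|-B)_+,\quad U=w^\top Pw+\eta^2.
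$$
The matrix $P$ depends smoothly on $x$ in the closed unit ball and satisfies $P\,DN(x)=kI$ in the open ball. It is positive definite for $\|x\|<1$. For $\|x\|=1$ it is semidefinite with kernel $\mathbb Rx$, and $x^\top\Gamma x>0$. By compactness, $w^\top Pw+\sigma^2\ge c\|w\|^2$. Hence
$$
U\le C\|w\|^2,\qquad\|w\|^2\le C(U+B^2).
$$
From $\dot w=\dot z-DN(x)\dot x$ we obtain
$$
\tfrac d{dt}(w^\top Pw)\le-2\gamma k\|w\|^2+2(kB+A)\|w\|+C\|w\|^2\|\dot x\|,
$$
$$
\dot\sigma=\dot x^\top\Gamma w+x^\top\Gamma\dot z-kx^\top\Gamma\dot x-2mk^q(x^\top\Gamma x)(\sigma+x^\top b).
$$
Consequently, whenever $\eta>0$ and $k\ge2^m$,
$$
\dot\eta\le-m\gamma k^q\eta+C\big(\|\dot x\|(\|w\|+k)+A\big). \tag{14}
$$

We choose first $H$ large and then $K$ large in terms of $H$. By Step 2, $U(t_3)\le H^2\rho(t_3)^2$. Consider the times at which $H^2\le U/\rho^2\le2H^2$. There,
$$
cH\rho\le\|w\|\le CHM\le\|z\|/2,\qquad k\ge\|N(x)\|\ge\|z\|/2\ge KM/4.
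$$
It follows that $\|\dot x\|\le C\|w\|$ and $kB+A\le3k\rho\le Ck\|w\|/H$. By (14) and Young's inequality, $\frac d{dt}\eta^2\le Ck^{2-q}\|w\|^2$. Since $q>1$, we arrive at
$$
\dot U\le k\|w\|^2\Big(-2\gamma+\frac CH+\frac{CH}K+Ck^{1-q}\Big)\le-\gamma k\|w\|^2\le-cKMU.
$$
Because $|\dot\rho|\le M\rho$, the quotient $U/\rho^2$ decreases at these times. So $U\le H^2\rho^2$ on $[t_3,t^*]$.

Now fix $H$ and $K$. At $t^*$ we have $\|w\|\le C\rho$ and $k\le C\|z\|$, and therefore
$$
\|w\|+\|\dot x\|\le CM,\qquad k\|\dot x\|\le C(kB+M^2)\le CB(A+B). \tag{15}
$$
Where $\|z\|\le Z$, Step 1 gives (15) directly. Hence (15) holds at all times.

*Step 4: We estimate $\frac d{dt}N(x)$.* Put $\Lambda=B(A+B)^q$ and $S=k^q\eta$. Then $M^{q+1}\le C\Lambda$ and $S(t_0)\le C\Lambda$. Suppose that $S\ge H'\Lambda$ for a large constant $H'$. Since $\eta\le CM$, we have $(k/M)^q\ge cH'$. Using (14), (15) and $|\dot k|\le Ck^qM$, we find
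$$
\dot S\le k^q\big((CM/k-m\gamma)S+C\Lambda\big)<0.
$$
Thus $S\le C\Lambda$, and $\|\frac d{dt}N(x)\|\le k\|\dot x\|+2mk^q(\eta+2B)\le C\Lambda$. ∎

*Proof of Theorem 3(a).* Along the maximal solution, $\|y\|\le Y+\|1/\varphi\|_\infty$ and $\|\theta_i\|<\hat\theta_i$. The $\zeta$-system in (10) is exponentially stable, so $\|\zeta_i\|+\|\dot\zeta_i\|\le C(1+A)$ for $i<r$. The function $x=\varphi e$ satisfies the equation of Lemma 6 with
$$
z=\varphi\Gamma^{-1}\zeta_1,\qquad b=\dot\varphi e+\varphi(\Gamma\theta_1-Q_0y-\dot y_{\rm ref}).
$$
We apply the lemma with $C(1+A)$ and $CL$ in place of $A$ and $B$. This gives
$$
\|\nu_0\|\le C(A+L),\qquad\|\dot y\|\le C(\sqrt A+L),\qquad\|\dot\nu_0\|\le C\Lambda.
$$

Put $\Lambda_i=\Lambda^{(q+1)^{i-1}}$. If $\|\nu_{i-1}\|+\|\dot\nu_{i-1}\|\le C\Lambda_i$, then (12) and (13) give $\|\nu_i\|+\|\dot\theta_i\|\le C\Lambda_i$. Since $\|DN_i\|\le C(1+\|N_i\|)^q$, it follows that $\|\dot\nu_i\|\le C\Lambda_{i+1}$. Induction, the identity $\xi_j=\theta_j-\nu_{j-1}$ and (11) yield the stated bounds. As all $\nu_i$ are bounded, the solution stays away from the boundary of the domain and is global. ∎

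### 3.2. Lower bounds

In this subsection $n=1$, and the barriers have order $q\ge1$. For $1\le i\le r-1$, the *$i$th tail* of (5) is the subsystem with input $\theta_i$, states $\xi_{i+1},\dots,\xi_{r-1}$ and output $u$. Its trajectories are taken to be Lipschitz on compact intervals, with $|\theta_l|<\hat\theta_l$ for $i\le l\le r-1$. They can be continued in two ways.

**(F) Forward continuation.** Any Lipschitz continuation of $\theta_i$ with values in $(-\hat\theta_i,\hat\theta_i)$ continues the trajectory. Indeed, (12) and (13) bound $\nu_l$ and $\dot\nu_l$ successively for $l>i$.

**(B) Backward continuation.** Any continuation of the $(i+1)$th tail induces one of the $i$th tail. Solve
$$
\dot\xi_{l}=-(r-l)\xi_{l}+\theta_{l+1}-\nu_{l} \tag{16}
$$
for $l=i+1$, and set $\theta_i=N_i^{-1}(\theta_{i+1}-\xi_{i+1})$. Likewise, a trajectory of the first tail is generated by the error signal $e=N_0^{-1}(\varphi(\theta_1-\xi_1))/\varphi$. By (7),
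$$
|\dot\theta_i|\le C\,\frac{|\dot\theta_{i+1}|+|\dot\xi_{i+1}|}{(1+|\nu_i|)^q},\qquad|\dot e|\le C+C\,\frac{|\dot\theta_1|+|\dot\xi_1|}{(1+|\nu_0|)^q}. \tag{17}
$$

If we solve (1) with the resulting $u$ and define $y_{\rm ref}=y-e$, we obtain a closed-loop solution. The task is to make $u$ large while keeping $\dot y_{\rm ref}$ under control.

A *burst* of the $i$th tail, with height $\Lambda$ and sign $s\in\{\pm1\}$, is a trajectory on an interval $I$ of length $5/\Lambda$ such that
$$
\theta_i=0\text{ at both endpoints},\qquad0\le s\nu_i\le2\Lambda,\qquad\int_Is\nu_i\,dt\ge1.
$$

**(S) Steering.** Suppose that $\dot\delta=-\nu_i+h$ during consecutive bursts, and that each burst has the sign of $\delta$ at its start (either sign if $\delta=0$). Let $|\delta|\le D$ initially. Assume that $|h|$ is at most one fifth of the current height whenever $|\delta|\le D+23$. Then $|\delta|\le D+22$ throughout. Indeed, $\delta$ moves by at most $11$ during a burst, and its net change times $s$ lies in $[-11,0]$. So $|\delta|\le\max\{D,11\}$ at all endpoints.

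**Lemma 7.** *Let $1\le i<j\le r$. There are $c,C,\Lambda^*>0$, depending only on the controller, with the following property. For every $\Lambda\ge\Lambda^*$ and either sign $s$, each trajectory of the $i$th tail that ends with $\theta_i=0$ can be continued by a burst of height $\Lambda$ and sign $s$ with $|\dot\theta_i|\le C\Lambda$. Its interval $I$ contains an open set $E$ of measure $|E|\ge c|I|$ on which*
$$
|\nu_{j-1}|=\Lambda^{(q+1)^{j-1-i}},\qquad|\nu_l|\le2\Lambda^{(q+1)^{l-i}}\quad(i\le l<j-1). \tag{18}
$$

*Proof.* We use downward induction on $i$.

*Step 1: We raise $|\nu_i|$ and hold it.* By (F), move $\theta_i$ linearly to $N_i^{-1}(s\Lambda)$ in time $1/\Lambda$, and keep it there for time $1/\Lambda$. This already gives $\int s\nu_i\ge1$. If $i=j-1$, let $E$ be the interior of the holding interval and go to Step 4.

*Step 2: We reset $\theta_{i+1}$.* On the holding interval, $|h_{i+1}|\le C\Lambda$ in (12). Since $\theta_{i+1}$ is bounded, the mean of $\nu_{i+1}$ over this interval has modulus at most $C\Lambda$. So $|\nu_{i+1}|\le C\Lambda$ at some point of the interval and, by (13), at its end. This bound does not depend on the earlier trajectory.

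Now apply (F) to the $(i+1)$th tail, together with (B), and move $\theta_{i+1}$ linearly to $0$ in time $1/\Lambda$. By (16), $|\dot\xi_{i+1}|\le C\Lambda$ during this motion. Hence $\delta=\xi_{i+1}+s\Lambda$ satisfies $|\delta|\le C$.

*Step 3: We insert faster bursts.* By the induction hypothesis, append $\lfloor\Lambda^q/5\rfloor$ bursts of the $(i+1)$th tail with height $\Lambda^{q+1}$. For large $\Lambda$, their total duration lies in $[1/(2\Lambda),1/\Lambda]$. Choose their signs as in (S), which applies because $|h|\le C\Lambda\le\Lambda^{q+1}/5$ by (16). Throughout the motions of Steps 2 and 3 we then have
$$
|\nu_i-s\Lambda|=|\theta_{i+1}-\delta|\le C\le\Lambda/2.
$$
Thus (17) gives $|\dot\theta_i|\le C\Lambda^{q+1}/\Lambda^q=C\Lambda$. Let $E$ be the union of the sets belonging to the inserted bursts. It has measure at least $c/\Lambda$, and (18) holds on it.

*Step 4: We return to zero.* At least $1/\Lambda$ of the time $5/\Lambda$ remains. Use it to move $\theta_i$ linearly to $0$. ∎

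*Proof of Theorem 3(b).* Let $L$ be large.

*Step 1: We reach a time $t_1$ with $|\xi_1(t_1)|\ge c(A+L)$ and $|\dot y(t_1)|\le CL$.* If $A>L$, take $g\equiv A$ and a constant reference. The step response of $1/\beta_0$ is positive and increasing, so (10) gives $\zeta_1\ge cA-C$ on $[t_0+1,t_0+2]$. Since $y$ is bounded, $|\dot y(t_1)|\le C$ at some point of this interval. The claim follows from (10).

If $A\le L$, take $g=0$ and raise the reference by $4\|1/\varphi\|_\infty$ with slope $L$. The output rises by at least half as much, so $\dot y(t_1)\ge L/2$ at some time $t_1$. Here $\zeta_1$ is bounded independently of $L$, and the claim follows from (10) and part (a).

*Step 2: We append one burst.* By part (a), $|\nu_1(t_1)|\le C\Lambda$. Starting at $t_1$, move $\theta_1$ linearly to $0$ in time $1/\Lambda$, and apply Lemma 7 with $i=1$, $j=r$. This produces $|u|=\Lambda^{(q+1)^{r-2}}$.

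On $J=[t_1,t_1+6/\Lambda]$ we have $|\dot\theta_1|+|\dot\xi_1|\le C\Lambda$. So $\xi_1$ changes by at most $C$, and (17) gives $|\dot e|\le CL$. By (10), $|\dot y|+|\dot\zeta_1|\le C(A+L)$ on $J$. Thus $y$ and $\zeta_1$ also change by at most $C$, and hence so does $\dot y$.

Therefore $y_{\rm ref}=y-e$ has slope at most $C_*L$, for a constant $C_*\ge1$. It changes on $J$ by at most $6C_*L/\Lambda\le1$. Keep it constant afterwards. Replacing $L$ by $L/C_*$ in the construction proves the assertion. ∎

### 3.3. Growth thresholds and finite escape

*Proof of Theorem 4.* We construct the controller signals first and the perturbation afterwards. No constant below depends on the large parameter $K$.

*Step 1: We choose a growth profile.* In case (a), choose $1<\alpha<\min\{q,p\kappa_j\}$ and put
$$
a(t)=\Big(\frac{\omega-t_0}{\omega-t}\Big)^{(r-1)/(\alpha-1)}.
$$
In case (b), put $\alpha=1$ and $a(t)=\exp(t-t_0)$. In both cases $a\ge1$, $a(t)\to\infty$ as $t\to\omega$, and $0\le a^{(i)}\le Ca^\alpha\le Ca^q$ for $0\le i\le r-1$.

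*Step 2: We make $\xi_1$ follow $-a$.* Fix $t_1\in(t_0,\omega)$ and move $\theta_1$ linearly to $0$ on $[t_0,t_1]$. Then append bursts from Lemma 7, with $i=1$ and the given $j$, on intervals $I_k=[t_k,t_{k+1}]$ with heights $\lambda_k=Ka(t_k)^q$. Denote their open sets by $E_k$.

Since $\dot a\le Ca^q$, for large $K$ we have $t_{k+1}<\omega$ and $a\le2a(t_k)$ on $I_k$. Moreover $t_k\to\omega$, because otherwise the lengths $5/\lambda_k$ would be bounded below.

The function $\delta=\xi_1+a$ satisfies $\dot\delta=-\nu_1+h$ with $h=(r-1)(a-\delta)+\theta_2+\dot a$. For large $K$, choosing the signs as in (S) gives $|\delta|\le C$. Hence $|\nu_0-a|\le C$, so $\varphi e\to1$. By (17), $|\dot e|\le CK$. Since the filter is stable and $\xi_1$ is unbounded, $u$ is unbounded.

*Step 3: We choose $g$ so that $y$ and $\dot y$ stay bounded.* Put $a_1=a$ and $a_{i+1}=\dot a_i+(r-i)a_i$, so that $0\le a_i\le Ca^\alpha$ for $i\le r$. As $|E_k|\ge c|I_k|$, there is a continuous $g$ on $[t_0,\omega)$, supported in $\bigcup_kE_k$, with
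$$
\int_{I_k}g\,dt=\Gamma\int_{I_k}a_r\,dt,\qquad0\le g\le Ca(t_k)^\alpha\ \text{ on }I_k.
$$
The function $\Psi(t)=\int_{t_0}^t(g-\Gamma a_r)$ satisfies $|\Psi|\le C$, because $a(t_k)^\alpha|I_k|\le5/K$.

Let $y$ solve (1) with these $g$ and $u$. By (10), the vector
$$
\big(y,\ \zeta_1-\Gamma a_1,\ \dots,\ \zeta_{r-2}-\Gamma a_{r-2},\ \zeta_{r-1}-\Gamma a_{r-1}-\Psi\big)
$$
solves a linear time-invariant system with the bounded inputs $\delta$ and $\Psi$. Its system matrix is that of (10), which is similar to the companion matrix of (1). In case (a) the time interval is bounded, and in case (b) the matrix is Hurwitz. Hence this vector and $\dot y$ are bounded by $C$.

It follows that $y_{\rm ref}=y-e$ is bounded and Lipschitz. In case (a) we extend it by a constant beyond $\omega$.

*Step 4: We write $g$ in the form (9).* On $I_k$ we have $|y|+|\xi_1|+\sum_{i<r}|\zeta_i|\le C\lambda_k/K$. For large $K$, (11) and (18) therefore give
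$$
|y^{(j)}|\ge\tfrac\Gamma2\lambda_k^{(q+1)^{j-2}}\ge\tfrac\Gamma2Ka(t_k)^{\kappa_j}\qquad\text{on }E_k.
$$
In particular, $y^{(j)}$ is unbounded. Define $\Delta$ by (9) on $\bigcup_kE_k$, and set $\Delta=0$ elsewhere. Then $\Delta$ is continuous on $[t_0,\omega)$, and on $I_k$
$$
|\Delta|\le CK^{-p}a(t_k)^{\alpha-p\kappa_j}\le\varepsilon
$$
for large $K$. In case (a) this bound tends to zero, so $\Delta$ is also continuous at $\omega$. The constructed signals form the unique closed-loop solution. ∎

*Proof of Theorem 2.* We use [11, Thm. B.1] in the form applied in Step 1 of the proof in [18]. Under properties 1 and 2, a solution exists, every solution extends to a maximal one on some $[0,\omega)$, and the closure of its graph over $[t_0,\omega)$ is not a compact subset of the domain.

*Step 1: We show sufficiency.* Along a maximal solution, $y$ is bounded. For $\tau<\omega$, let $A_\tau<\infty$ be the essential supremum of $\|g\|$ on $[t_0,\tau]$. Apply Theorem 3(a) to $g$, truncated at $\tau$ and regarded as a disturbance. Together with (3), this gives
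$$
A_\tau\le C\Big(1+\sum_{j=1}^{r-1}(1+A_\tau)^{p_j\kappa_j}\Big),
$$
where $C$ does not depend on $\tau$. All exponents are less than one, so $\sup_\tau A_\tau<\infty$. By Theorem 3(a), all states and all $\nu_i$ are bounded. Hence $\omega=\infty$ and the objective is met.

For necessity it suffices to take $n=1$. A scalar example embeds in the first coordinate of a system whose matrices are multiples of the identity.

*Step 2: We show that $p_j\kappa_j<1$ is necessary for $j\ge2$.* If $p_j\kappa_j\ge1$, then Theorem 4(b), with exponent $p_j$, provides a system in $\mathcal N_p$ for which (4) fails.

*Step 3: We show that $p_1<2$ is necessary.* Take a constant reference and the disturbance $g=\beta_0(\frac d{dt})\psi$, where $\psi(t)=\exp(t)\sin t$. By Theorem 3(a), applied on bounded intervals, the solution is global. Since $y$ is bounded, (10) shows that $\zeta_1-\psi$ is bounded. Thus
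$$
|\dot y-\psi+\Gamma\nu_0|\le C. \tag{19}
$$
Integrating over $[k\pi,(k+1)\pi]$ shows that $\nu_0$ is unbounded. So (4) fails, and it remains to write $g$ in the form (2).

Let $V(t)=1+\max_{[0,t]}|\dot y|$. For $t_k=k\pi>t_0+1$, put $V_k=V(t_k+1)$ and $h=C_0V_k\exp(-t_k)$, where $C_0$ is large. If $h>1$, then $V_k^2\ge c\exp(t_k)$. If $h\le1$, then the values $\psi(t_k\pm h)$ have opposite signs and modulus at least $C_0V_k/4$. By (19), the values $\nu_0(t_k\pm h)$ have opposite signs and modulus at least one. So $e$ changes by at least $c$ between these times, which means $c\le2hV_k$. Again $V_k^2\ge c\exp(t_k)$.

Consequently, $\Delta=g/V^2$ is bounded and continuous. The trajectory solves (1), (2) with $f=\mathrm{id}$ and
$$
\mathbf T(y_0,\dots,y_{r-1})(t)=\Delta(t)\big(1+\max_{[0,t]}|y_1|\big)^2.
$$
This system belongs to $\mathcal N_p$ whenever $p_1\ge2$. ∎

*Proof of Theorem 5.* The idea is that the output crosses the funnel and is stopped so abruptly that the perturbation launches a faster crossing in the opposite direction. Along any solution $|y|<1$, and (10) gives
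$$
\dot y=\zeta_1-\Gamma N_0(y)+b,\qquad|b|\le C,\qquad N_0(y)=\frac1{2(1-y)}-\frac1{2(1+y)}. \tag{20}
$$
For a small $\delta\in(0,1)$, call a state *$v$-loaded* if, for some sign $s$,
$$
sy\le-\tfrac12,\qquad s\zeta_{r-1}=v^{r-1},\qquad|\zeta_i|\le\delta v^i\quad(1\le i<r-1).
$$
We show that, for a fixed $\mu>1$ and all large $v$, a $v$-loaded state can be taken to a $\mu v$-loaded state within time $C/v$. By symmetry let $s=1$.

*Step 1: We let the output cross the funnel.* Set $\Delta=0$. Put $c_0=1/(4(r-2)!)$, and choose $\bar\tau>1$ with $\bar\tau^{r-1}/(r-1)!-c_0\bar\tau\ge3$. Let $\tau$ be $v$ times the elapsed time. On $[0,\bar\tau]$, the variables $\zeta_i/v^i$ obey a chain of integrators up to terms $O(1/v)$. Hence, for some $C_0\ge1$,
$$
|\zeta_i|\le C_0v^i,\qquad\Big|\frac{\zeta_1}v-\frac{\tau^{r-2}}{(r-2)!}\Big|+\frac{|b|}v\le C\Big(\delta+\frac1v\Big)\le\min\Big\{c_0,\frac1{4\bar\tau}\Big\}.
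$$
The last inequality fixes $\delta$ and holds for large $v$.

Let $t^*$ be the first time at which $\Gamma N_0(y)=c_0v$. It occurs by $\tau=\bar\tau$, since otherwise (20) would make $y$ increase by more than $2$. It occurs after $\tau=1$, since $y$ must first cross $[-\frac12,0]$, where $dy/d\tau\le\tau^{r-2}/(r-2)!+c_0+\Gamma/v$. Therefore $\rho=\zeta_1(t^*)/v$ lies in $[3c_0,C_0]$.

*Step 2: We describe the deceleration.* Put $\mu=2C_0/\delta$. From $t^*$ on, use $\Delta=-\varepsilon\operatorname{sgn}y^{(r-1)}$, so that $g=-\varepsilon|y^{(r-1)}|$. This closed loop is locally Lipschitz. Stop when $\zeta_{r-1}$ reaches $-(\mu v)^{r-1}$, or at $t^*+v^{-2}$ if that comes first. If the solution ceases to exist earlier, we have a finite escape time and pass directly to the last two sentences of Step 4.

Since $g\le0$, we have $\zeta_{r-1}=O(v^{r-1})$ until the stopping time. By (10), each $\zeta_i$ with $i<r-1$ changes by $O(v^{i-1})$. By (20), the function $D(\sigma)=v\big(1-y(t^*+\sigma/v^2)\big)$ satisfies
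$$
D'=-\rho+\frac\Gamma{2D}+O(1/v),\qquad\frac\Gamma{2D(0)}=c_0+O(1/v). \tag{21}
$$
So $D$ stays in $[\Gamma/(4C_0),\Gamma/c_0]$, and $y\ge\frac12$ for large $v$.

*Step 3: We show that $\zeta_{r-1}$ reaches $-(\mu v)^{r-1}$ for all large $v$.* Suppose that this fails along a sequence of loaded states with $v\to\infty$. Integrating the equation for $\zeta_{r-1}$ over $[t^*,t^*+v^{-2}]$ gives $\varepsilon\int|y^{(r-1)}|\,dt=O(v^{r-1})$. Hence
$$
\int_0^1|D^{(r-1)}|\,d\sigma=v^{5-2r}\int|y^{(r-1)}|\,dt=O(v^{4-r})\to0.
$$
By (21), along a subsequence $\rho\to\rho_\infty$, and $D$ converges uniformly on $[0,1]$ to a solution of
$$
D_\infty\,(D_\infty'+\rho_\infty)=\Gamma/2,\qquad D_\infty'(0)\le-2c_0.
$$
The $(r-1)$th distributional derivative of $D_\infty$ vanishes, so $D_\infty$ is a nonconstant polynomial. Such a polynomial cannot divide the nonzero constant $\Gamma/2$, a contradiction.

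At the stopping time, $|\zeta_i|\le2C_0v^i\le\delta(\mu v)^i$ for $i<r-1$. So the state is $\mu v$-loaded with the opposite sign.

*Step 4: We iterate.* Choose $y(t_0)=-\frac12$, and choose the filter state so that all $\theta_i(t_0)=0$. Since $\zeta_i$ depends triangularly on $\dot y,\dots,y^{(i)}$, the initial derivatives can be chosen to make the state $v_0$-loaded for a large $v_0$. Repeating Steps 1–3 makes $\zeta_{r-1}$ unbounded within the time $\sum_kC/(\mu^kv_0)<\infty$. The maximal solution is therefore not global, and we set $\Delta=0$ after its escape time. If $y^{(r-1)}$ were bounded, then $g$ would be bounded, contradicting Theorem 3(a). ∎

**Remark 8.** The tuning parameters $\hat\theta_i$ and $\vartheta$ affect only the constants in Theorem 3, whereas $m$ affects the exponents. For fixed $A$, the worst-case input has order $L^{(2+1/m)^{r-1}}$. This growth comes from the controller. Mollifying the reference on a time scale proportional to $1/L$ gives a nearby signal that (1) can follow with an input of size $O(A+L^r)$.

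**Remark 9.** An odd $\mathcal C^1$ bijection $N_i$ that is convex on $[0,\hat\theta_i)$ and has $N_i'(0)>0$ satisfies $N_i'\ge\max\{N_i'(0),|N_i|/\hat\theta_i\}$. It is therefore a barrier of order one. By Theorem 4(b), no choice of such barriers tolerates all small continuous variations of $R_2$ in a stable scalar system with $r\ge3$. The logarithmic barrier $N(x)=\ln\frac{1+x}{1-x}$ satisfies $N'=1+\cosh N$ and has every order $q$. With scaled copies of it in (5), no positive exponent $p_j$ with $j\ge2$ is admissible.

**Remark 10.** Theorem 2 is sharp for the stated system and reference classes. The example for $p_1=2$ uses memory, and the examples for $j\ge2$ use references that are merely Lipschitz. We do not determine the threshold for $p_1$ among memoryless systems, or the thresholds for references with $r$ bounded derivatives.

## 4. Example

Consider the stable scalar system
$$
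y^{(3)}+3\ddot y+3\dot y+y=u+g,
$$
with the parameters $\vartheta=1$, $\hat\theta_1=0.25$ and $\hat\theta_2=0.01$ used in [18]. The following statements are consequences of the theorems and involve no simulation.

- The nonlinearity $g=(1+\dot y^2)^{3/4}+(1+\ddot y^2)^{1/5}$ lies outside the class of [18]. The unchanged controller succeeds, since $p_1=\frac32<2$ and $p_2=\frac25<\frac12$.
- For $g=(1+\ddot y^2)^{3/8}$, the controller succeeds with any $m>3$.
- For $g=\Delta(t)\ddot y$ with small $\|\Delta\|_\infty$, the uncontrolled system is exponentially stable. Nevertheless, for every $m$, some such $\Delta$ and some Lipschitz reference drive the error to the funnel boundary at any prescribed time.

The table shows how the exponents depend on the relative degree.

| $r$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Exponent of $L$ in the worst-case input, $m=1$ | 3 | 9 | 27 | 81 |
| Its limit as $m\to\infty$ | 2 | 4 | 8 | 16 |
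| Threshold for $p_{r-1}$, $m=1$ | 2 | 1/2 | 1/6 | 1/18 |
| Its limit as $m\to\infty$ | 2 | 1 | 1/2 | 1/4 |

## 5. Conclusion

Each additional stage of the funnel controller of [18] cubes the order of its worst-case input under Lipschitz references. This amplification, together with a square-root bound on $\dot y$, determines exactly which growth exponents the controller tolerates in the class $\mathcal N_p$. It also shows that tolerance of arbitrary constant coefficients does not extend to small time-varying ones when $r\ge3$.

Steeper power barriers improve the exponents, but the growth of the input exponent with $r$ remains exponential. It would be interesting to determine how much time regularity of the coefficients restores the guarantee, and whether the backstepping filter design [13] has similar limits.
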